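# Power Tracking Without Foresight by a Discharging Flywheel Energy Storage Matrix System: The Worst-Case Reserve Factor Is (1+o(1)) ln N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much extra stored energy a matrix of $N$ flywheels with unequal friction needs in order to do without a forecast of its power reference. The flywheels have output limits and only discharge. The reserve factor is the factor by which all initial states-of-energy must be multiplied so that one causal law tracks every reference that could be tracked with perfect foresight. We prove that its worst-case value over all such matrices, on an unbounded horizon, lies between $\ln N-O(\ln N/\ln\ln N)$ and $1+\ln N$. The lower bound holds with identical power ratings and arbitrarily close friction rates. For constant ratings, a single friction rate gives the factor $1$, whereas two rates can already force $\frac12\log_2N-8$. Every factor above $1+\ln N$ is achieved by an explicit droop law, which also covers torque limits.

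## 1. Introduction

A flywheel can release its energy quickly, but it loses energy to friction while it waits. In a flywheel energy storage matrix system (FESMS), several flywheels share one power reference, and they generally lose energy at different rates. How the reference is shared now therefore determines what can be delivered later.

A common sharing rule is to equalize a normalized energy level. Cao et al. (2016) used a consensus on charging and discharging ratios. Liu et al. (2020) included rotor dynamics with unequal friction. They found a common state-of-energy (SOE) trajectory on which power tracking and SOE balancing hold together, and they reached it by distributed control. The purpose of balancing there is to preserve the power capability of the matrix. Their reference comes from an autonomous linear system, so its future is determined by its present state.

For an unknown future reference, preservation of capability is well understood when there is no friction. Evans et al. (2018) showed that discharging the unit with the longest remaining duration first serves every demand that is feasible with foresight; see also Cruise and Zachary (2018) and Zachary et al. (2021). Angeli et al. (2023) showed by example that no causal rule has this property when units have availability windows. Li et al. (2019) studied the extra procurement cost of causal allocation under the name *price of causality*.

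Unequal friction creates a conflict that these results do not cover. A powerful flywheel with high friction should be used early, before its energy is lost. It should also be saved, in case a sharp peak arrives. We ask how much higher the common SOE must be at the start of a discharge to make this uncertainty harmless. To our knowledge, this has not been determined for storage with unequal self-discharge. For flywheels that only discharge, our contributions are as follows.

- With identical ratings and $k$ arbitrarily close friction rates, the required factor can be as large as $\frac{H_k-1}{\ln k}\ln N-O(k\ln k)$, where $H_k$ is the harmonic number. A preview of any fixed length does not improve this worst case (Theorem 1).
- For $N=2^d$ flywheels with equal initial energies, the worst case is at least $1+d/2$. This remains true if the extra energy is distributed freely and all power or torque limits are enlarged by any fixed factor (Theorem 2).
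- Every factor above $1+\ln N$ suffices, for all friction rates and all limits satisfying Assumption 1 (Theorem 3). The worst-case factor is therefore $(1+o(1))\ln N$.

The proofs use ideas from online load balancing. The harmonic elimination argument goes back to Azar et al. (1995), and lower bounds for intervals of servers appear in Bar-Noy et al. (2001). Exponential prices are due to Aspnes et al. (1997); see Caragiannis (2008) and Kesselheim et al. (2026) for later upper bounds. We make no novelty claim for load balancing itself.

Two further steps are needed here. First, a load balancing adversary names the machines that may serve each job, whereas our adversary has only one scalar signal, which every flywheel may serve. We show that friction lets the timing and length of a pulse select the flywheels, with no loss in the leading constant. Second, a torque limit depends on the state, so a clairvoyant allocation need not be available to the causal law. We handle this by keeping every flywheel above the energy it would have under any clairvoyant dispatch.

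Section 2 fixes notation and Section 3 states the problem. Section 4 contains the lower bounds, the control law and its analysis. Section 5 works through an example, and Section 6 concludes.

## 2. Notation

We write $x_+=\max\{x,0\}$, $\operatorname{sat}(x)=\min\{1,x_+\}$ and $H_k=1+\frac12+\dots+\frac1k$. The set $\mathbb Z_k=\{0,\dots,k-1\}$ carries addition modulo $k$. Sums over $i$ run over all flywheels unless stated otherwise. Power signals are measurable, and relations involving them hold almost everywhere.

## 3. System modeling and problem formulation

As in Liu et al. (2020), the $i$th rotor obeys $I_i\dot\omega_i=-B_{vi}\omega_i+T_i$, with inertia $I_i$, friction coefficient $B_{vi}$ and applied torque $T_i$. Its energy $E_i=\frac12I_i\omega_i^2$ and output $P_i=-T_i\omega_i$ satisfy

$$\dot E_i=-a_iE_i-P_i,\qquad a_i=2B_{vi}/I_i\ge0. \tag{1}$$

We call $a_i$ the *friction rate*. The SOE is $E_i/E_{i\max}$, where $E_{i\max}$ is the energy capacity. During a discharge we require

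$$E_i\ge0,\qquad 0\le P_i\le g_i(E_i). \tag{2}$$

**Assumption 1.** Each $g_i:[0,\infty)\to[0,\infty)$ is nondecreasing, and locally Lipschitz on $(0,\infty)$.

This covers a power rating $g_i\equiv\bar P_i$, a torque limit $g_i(E)=\bar T_i\sqrt{2E/I_i}$, and the minimum of the two.

Fix nominal energies $E^0\in(0,\infty)^N$. A dispatch $(P_1,\dots,P_N)$ *serves* a reference $P_{REF}$ from a given initial state if (1), (2) and $\sum_iP_i=P_{REF}$ hold on $[0,\infty)$. A reference is *feasible* if some dispatch serves it from $E^0$. That dispatch may depend on the whole reference.

A *law with preview* $\tau\ge0$ assigns a dispatch to each feasible reference, so that for every $t$ the dispatch on $[0,t]$ depends only on the reference on $[0,t+\tau]$. The law is *causal* if $\tau=0$. It may use all parameters and states of the matrix.

**Problem 1.** Given $\rho\ge1$, find a causal law that serves every feasible reference from the initial state $\rho E^0$.

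The *reserve factor* is the infimum of the $\rho$ for which Problem 1 is solvable. Let $\rho_N^*$ be its supremum over all matrices of $N$ flywheels satisfying Assumption 1 and all $E^0$.

For a balanced matrix, $E_i^0=\psi E_{i\max}$, and Problem 1 compares the common SOE $\rho\psi$ without foresight to the common SOE $\psi$ with foresight. Energies only decrease, so the capacities matter only through the requirement $\rho\psi\le1$. Every $E^0$ has this form for suitable capacities.

We will use the coasting energy $C_i$ and the relative charge $r_i$, given by

$$C_i(t)=E_i^0e^{-a_it},\qquad r_i=E_i/C_i,\qquad \dot r_i=-P_i/C_i. \tag{3}$$

Under (2), each $r_i$ is nonnegative and nonincreasing.

**Remark 1.** Suppose the $g_i$ are constant ratings. If all $a_i=0$, discharging in decreasing order of $E_i/\bar P_i$, with ties shared in proportion to the ratings, is causal and serves every feasible reference from $E^0$ (Evans et al., 2018). If all $a_i=a$, the variables $e^{at}E_i$ and the time change $ds=e^{at}dt$ reduce (1) to that case. The reserve factor is then $1$.

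For unequal rates, a feasible reference remains feasible when every rate is lowered to $\min_ia_i$. Using the causal dispatch of that matrix in (3) shows that the factor $e^{(\max_ia_i-\min_ia_i)T}$ suffices for references that vanish after time $T$. Large factors therefore require long horizons.

**Remark 2.** Keeping the SOE balanced throughout does not solve Problem 1 when the rates differ. Under zero reference, the common SOE trajectory of Liu et al. (2020) decays at the rate
$$\alpha_0=\frac{\sum_ia_iE_{i\max}}{\sum_iE_{i\max}}>\min_ia_i .$$
Under a positive power or torque limit, the flywheel with the least friction can coast until any time $t$ and then deliver a fixed fraction of $C_i(t)$. For large $t$, this exceeds the total energy of the balanced matrix, whatever $\rho$ is.

**Remark 3.** If both the law and the clairvoyant dispatch may transfer energy between flywheels, subject to $|P_i|\le\bar P_i$, there may be no finite factor. Take $(a_1,\bar P_1,E_1^0)=(0,1,1)$ and $(a_2,\bar P_2,E_2^0)=(1,2,1)$. For any $t\ge1$, charging flywheel 2 at unit power on $[t-1,t]$ gives $E_2(t)\ge1-e^{-1}>2(e^{1/4}-1)$. A single pulse of height $2$ on $(t,t+\frac14]$ is therefore feasible. A causal law must then keep $E_2(t)\ge\frac14$ for all $t\ge1$ under zero reference, which dissipates unbounded energy.

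## 4. Main results

We first show that Problem 1 can be unsolvable below a logarithmic threshold. We then design a law that matches this threshold asymptotically.

### 4.1. Problem solvability

Suppose all ratings equal $1$, and consider a short pulse of duration $h$. A flywheel with energy much smaller than $h$ cannot contribute much. A flywheel with energy much larger than $h$ can run at full power at almost no relative cost, and this contribution can be absorbed by raising the pulse. The pulse thus selects the flywheels whose coasting energy is about $h$. The logarithms of the coasting energies drift at speeds set by friction, so different sets can be selected at different times. The next lemma provides the sets we need.

Fix $k\ge2$. Let $p_0,\dots,p_{k-1}$ be the $k$ smallest primes larger than $k$, and put

$$Q=\prod_{j=0}^{k-1}p_j,\qquad b_j=j+\frac{k}{p_j}\in(0,k).$$

These primes are among the first $2k$ primes, so each is at most $(2k)^2\le k^4$. Hence $Q\le k^{4k}$.

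**Lemma 1.** *Let $l\ge0$ and $c$ be integers, let $S\subseteq\mathbb Z_k$, and let $u\in\mathbb Z_k$. Any $Qk^{l+1}$ consecutive integers include an $m$ with the following property. For every integer $x\equiv c+uk^l\pmod{k^{l+1}}$ and every $j\in\mathbb Z_k$, the number $y=x+b_jm$ is an integer if and only if $u+j\in S$. In that case,*
$$y\equiv c+(u+j)k^l\pmod{k^{l+1}}.$$

*Proof.* By the Chinese remainder theorem, choose $m\equiv k^l\pmod{k^{l+1}}$ such that $m\equiv0\pmod{p_j}$ when $u+j\in S$, and $m\equiv1\pmod{p_j}$ otherwise. The number $b_jm=jm+km/p_j$ is an integer exactly when $p_j$ divides $m$. In that case $k^l$ divides $m/p_j$, so $b_jm\equiv jk^l\pmod{k^{l+1}}$. $\square$

**Theorem 1.** *Let $k\ge2$, $0\le a_-<a_+$, $\tau\ge0$, and*
$$1\le\rho<(H_k-1)(\log_kN-4k-8).$$
*There exist a matrix of $N$ flywheels and nominal energies $E^0$ with the following properties. All $g_i\equiv1$, and the friction rates take $k$ values in $[a_-,a_+]$. No law with preview $\tau$ serves all feasible references from an initial state satisfying $E_i(0)\le\rho E_i^0$ for all $i$.*

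*Proof.* Let $d$ be the largest integer with $2Qk^{d+4}\le N$. Then $d-2>\log_kN-4k-8>0$, so we can choose $\eta\in(0,\frac12)$ with

$$\rho<(1-2\eta)(H_k-1)(d-2). \tag{4}$$

*Step 1: the matrix.* Put $n=2Qk^{d+3}$ and $\beta=(a_+-a_-)/k$. For each $j\in\mathbb Z_k$ and each integer $0\le y<n$, take a flywheel $(j,y)$ with

$$a_{(j,y)}=a_-+\beta b_j,\qquad E^0_{(j,y)}=\sigma\Lambda^y.$$

Give the remaining $N-kn$ flywheels the parameters obtained by setting $j=0$ and $y=-1$.

Choose $\Lambda>1$ so large that

$$\rho N\Lambda^{-1/Q}\le\eta/2,\qquad \Delta:=\beta^{-1}\ln\Lambda>\tau+1. \tag{5}$$

Then choose $\sigma>0$ so small that $h_0=n\sigma\Lambda^n$ satisfies $h_0\le1$ and $e^{a_+h_0}\le1+\eta/2$.

For an integer $m\ge0$, call the time $m\Delta$ *tick* $m$. At this tick,

$$C_{(j,y)}(m\Delta)=\sigma e^{-a_-m\Delta}\Lambda^{\,y-b_jm}.$$

Call $y-b_jm$ the *position* of the flywheel at tick $m$. All positions are multiples of $1/Q$.

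*Step 2: one pulse.* Given a tick $m$ and an integer $0\le x<n$, call a flywheel *high*, *matched* or *low* if its position is greater than, equal to or less than $x$. Put $\bar C=\sigma e^{-a_-m\Delta}\Lambda^x$. The pulse $(m,x)$ has duration $(1-\eta)\bar C$, and its height is one plus the number of high flywheels.

Pulses with the same $m$ and different $x$ are played consecutively, starting at $m\Delta$. They end by $m\Delta+h_0$. They have two properties.

(a) The pulse can be supplied by running all high flywheels and any one matched flywheel at full power. By (3), this lowers $r_i$ by at most $(1-\eta)(1+\eta/2)\le1-\eta/2$ for the matched flywheel, and by at most $\Lambda^{-1/Q}$ for each high flywheel.

(b) Any dispatch that starts from $E(0)\le\rho E^0$ and supplies the pulse lowers the sum of $r_i$ over the matched flywheels by at least $1-2\eta$.

To prove (b), note that the ratings leave at least $(1-\eta)\bar C$ of the energy to the matched and low flywheels. The low flywheels together hold at most $\rho N\Lambda^{-1/Q}\bar C\le\eta\bar C$. The matched flywheels thus deliver at least $(1-2\eta)\bar C$. They have $C_i\le\bar C$ during the pulse, so (3) gives the claim.

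*Step 3: the references.* A reference consists of levels $l=0,\dots,d-1$, each with $k-1$ stages. Level $l$ begins with an integer $0\le c<k^l$, initially $c=0$, and with $S=\mathbb Z_k$. For $s\in\mathbb Z_k$, define the group

$$G_s=\{(j,y):\ j\in\mathbb Z_k,\ 0\le y<n,\ y\equiv c+sk^l \!\!\pmod{k^{l+1}}\}.$$

Each group has $n/k^l$ members. The flywheels in $\bigcup_{s\in S}G_s$ are called *active*.

Divide the integers in $[Qk^{l+3},2Qk^{l+3})$ into $k^2$ consecutive slots of length $Qk^{l+1}$. Since $k\ge2$, these slots precede those of the next level. Put

$$n_l=n-2Qk^{l+4}=n(1-k^{l+1-d}).$$

A stage proceeds as follows. For each $u\in\mathbb Z_k$, take the next unused slot and choose in it a tick $m$ by Lemma 1. At that tick, play all pulses $(m,x)$ with

$$0\le x<n_l,\qquad x\equiv c+uk^l\pmod{k^{l+1}}.$$

After these $k$ ticks, *retire* one active group by deleting its index from $S$. The pulses of the stage do not depend on which group is retired at its end.

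After $k-1$ stages, $S$ contains a single index $s$. Start the next level with $c+sk^l$ in place of $c$ and with $S=\mathbb Z_k$. This leaves the active set unchanged.

Each stage of level $l$ has $n_l/k^l$ pulses. Since $0\le b_jm<2Qk^{l+4}$, every number $x+b_jm$ that occurs lies in $[0,n)$. By Lemma 1, the matched flywheels of each pulse consist of exactly one member of each active group. Moreover, a flywheel $(j,y)\in G_s$ is matched at most once in a stage, because it determines first $u=s-j$ and then $x=y-b_jm$.

*Step 4: feasibility.* Fix any sequence of retirements. Supply each pulse as in (a), using the matched flywheel from the group retired at the end of that stage. Each flywheel is chosen in this way at most once. In particular, there are at most $N$ pulses. By (5), the total decrease of any $r_i$ is at most

$$1-\eta/2+N\Lambda^{-1/Q}\le1.$$

The reference is therefore feasible. So is its truncation after any stage.

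*Step 5: choice of retirements.* Suppose a law as in the statement exists. The gap between stages exceeds $\tau$, so the state of the law at the end of a stage does not depend on later stages. We may therefore choose the retirements recursively. At each stage, retire the active group with the largest mean of $r_i$ under the law. This does not increase the mean of $r_i$ over the active set.

That mean is initially at most $\rho$. By (b), a stage of level $l$ with $|S|=q$ lowers it by at least

$$(1-2\eta)\frac{n_l/k^l}{qn/k^l}=\frac{(1-2\eta)(1-k^{l+1-d})}{q}.$$

Summing over $q=2,\dots,k$ and $l=0,\dots,d-1$ gives a total decrease of at least $(1-2\eta)(H_k-1)(d-2)$. By (4), the final mean is negative, which contradicts (2). $\square$

This construction uses very unequal energies, and it relies on the law having the same ratings as the clairvoyant dispatch. The next theorem shows that logarithmic growth needs neither feature.

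**Theorem 2.** *Let $N=2^d$ with $d\ge1$. Let $0\le a_-<a_+$, $\tau\ge0$, $\kappa\ge1$, $\theta\in\{0,\frac12\}$, and $1\le\rho<1+d/2$. There is a matrix with $E_i^0=1$, $a_i\in[a_-,a_+]$ and $g_i(E)=c_iE^\theta$ for which no law with preview $\tau$ serves all feasible references from an initial state of total energy at most $\rho N$. This holds even if the law may use the limits $\kappa g_i$.*

*Proof.* Choose $\eta>0$ with $\rho<(1-4\eta)(1+d/2)$. Index the flywheels by $z\in\{0,1\}^d$, and let $\nu(z)\in\{1,\dots,N\}$ be the lexicographic rank of $z$. With $\beta=a_+-a_-$, put

$$a_z=a_-+\beta\sum_{j=1}^dz_j\Lambda^{-2j},\qquad c_z=\Gamma^{\nu(z)},\qquad t_l=\Lambda^{2l+1}/\beta\quad(0\le l\le d).$$

Take an integer $\Lambda\ge2$ so large that $2/\Lambda\le\eta/2$, $\rho Ne^{-\Lambda}\le\eta$, and all $t_{l+1}-t_l>\tau+1$. Then take $\Gamma$ so large that

$$\frac1{\Gamma\eta}\le1,\qquad \frac{a_+}{\Gamma\eta}\le\frac\eta2,\qquad \frac{\kappa\rho N^2}{\Gamma\eta}\le\eta e^{-a_+t_d}.$$

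At stage $l=0,\dots,d$, the active set $V_l$ consists of the indices with a given prefix of length $l$. For $l<d$, the set $V_{l+1}$ is one of its two halves. Let $a$ and $c$ be the smallest values of $a_z$ and $c_z$ on $V_l$, and put $\bar C=e^{-at_l}$. Let $q=|V_l|/2$ if $l<d$, and $q=1$ if $l=d$. Starting at $t_l$, play a pulse of height $qc\eta\bar C$ and duration

$$h=\frac{1-2\eta}{c\eta}\le\frac1{\Gamma\eta}.$$

To see that the reference is feasible, share each pulse equally among the flywheels of $V_l\setminus V_{l+1}$, with $V_{d+1}=\emptyset$. These have not been used before, and they satisfy $(a_z-a)t_l\le2/\Lambda$. Throughout the pulse, each has energy at least

$$\bar Ce^{-2/\Lambda-a_+h}-(1-2\eta)\bar C\ge\eta\bar C.$$

Its limit is thus at least $c(\eta\bar C)^\theta\ge c\eta\bar C$, as required. Truncations after any stage are feasible too.

Now suppose a law as in the statement exists. Flywheels that come after $V_l$ in lexicographic order satisfy $(a_z-a)t_l\ge\Lambda$. Together they hold at most $\rho Ne^{-\Lambda}\bar C\le\eta\bar C$ at time $t_l$. Flywheels that come before $V_l$ have $c_z\le c/\Gamma$. During the pulse they deliver at most

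$$N\kappa\,\frac c\Gamma\,(\rho N)^\theta h\le\frac{\kappa\rho N^2}{\Gamma\eta}\le\eta\bar C.$$

Hence $V_l$ delivers at least $q(1-4\eta)\bar C$. Its members have $C_z\le\bar C$ during the pulse, so their mean relative charge falls by at least $(1-4\eta)q/|V_l|$.

After each stage $l<d$, keep the half with the smaller mean. The gaps exceed the preview, so this recursive choice is well defined. The mean starts at no more than $\rho$ and falls by at least $(1-4\eta)(d/2+1)>\rho$, a contradiction. $\square$

### 4.2. Control design

Choose weights $w_i>0$ with $\sum_iw_i=1$, and put $L_i=\ln(1/w_i)$. Choose $\varepsilon>0$ and initial energies $E_i(0)=\rho_iE_i^0$ such that

$$\delta_i:=\rho_i-e^\varepsilon(1+L_i)>0. \tag{6}$$

With $f_i(s)=\min\{w_ie^s,1\}$, the law for the $i$th flywheel is

$$s_i=e^{-\varepsilon}\Big(\rho_i-\frac{E_i}{C_i(t)}\Big),\qquad \lambda_i=\frac{f_i(s_i)}{C_i(t)}, \tag{7a}$$

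$$P_i=g_i(E_i)\operatorname{sat}\Big(\frac{\mu-\ln\lambda_i}{\varepsilon}\Big), \tag{7b}$$

where the common scalar $\mu$ is chosen so that

$$\sum_iP_i=\min\Big\{P_{REF},\ \sum_ig_i(E_i)\Big\}. \tag{7c}$$

**Remark 4.** The number $\lambda_i$ is a price for the energy of flywheel $i$, and cheaper flywheels are used first. Equation (7b) is a droop characteristic whose set point is computed from local data. The flywheels are coupled only through $\mu$. We assume that (7c) is enforced instantaneously, and we do not model communication delays.

**Lemma 2.** *Under Assumption 1, the law (7) determines the outputs uniquely as locally Lipschitz functions of $(t,E,P_{REF})\in[0,\infty)\times(0,\infty)^N\times[0,\infty)$. If $0\le P_i^*\le g_i(E_i)$ for all $i$ and $\sum_iP_i^*=P_{REF}$, then*

$$\sum_iP_i=P_{REF},\qquad \sum_i\lambda_iP_i\le e^\varepsilon\sum_i\lambda_iP_i^*. \tag{8}$$

*Proof.* Write $\pi_i(\mu)$ for the right side of (7b). It is continuous and nondecreasing, with range $[0,g_i(E_i)]$. Thus (7c) has a solution, and all solutions give the same outputs.

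Use primes for a second set of data, and let $D=\sup_{\mu}\sum_i|\pi_i(\mu)-\pi_i'(\mu)|$. The right sides of (7c) differ by at most $|P_{REF}-P_{REF}'|+D$. For the respective solutions $\mu$ and $\mu'$, the differences $\pi_i(\mu)-\pi_i(\mu')$ all have the same sign. Therefore

$$\sum_i|\pi_i(\mu)-\pi_i'(\mu')|\le\Big|\sum_i\pi_i(\mu)-\sum_i\pi_i(\mu')\Big|+D\le|P_{REF}-P_{REF}'|+3D.$$

The functions $g_i$ and $\ln\lambda_i$ are locally Lipschitz. On compact sets, $D$ is thus at most a constant times the distance between $(t,E)$ and $(t',E')$. This proves the first claim.

The equality in (8) follows from (7c). If $P_i>P_i^*$, then $P_i>0$, so $\lambda_i\le e^\mu$. If $P_i<P_i^*$, then $P_i<g_i(E_i)$, so $e^\mu\le e^\varepsilon\lambda_i$. Consequently,

$$\sum_i\lambda_i(P_i-P_i^*)_+\le e^\mu\sum_i(P_i-P_i^*)_+=e^\mu\sum_i(P_i^*-P_i)_+\le e^\varepsilon\sum_i\lambda_i(P_i^*-P_i)_+ .$$

Adding $\sum_i\lambda_i\min\{P_i,P_i^*\}$ to both sides and using $e^\varepsilon\ge1$ gives the inequality in (8). $\square$

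### 4.3. Closed-loop analysis

**Theorem 3.** *Under Assumption 1 and condition (6), the causal law (7) serves every feasible reference from $E_i(0)=\rho_iE_i^0$. Moreover, if $E^*$ is the energy trajectory of any dispatch that serves the same reference from $E^0$, then*

$$E_i(t)\ge E_i^*(t)+\delta_iC_i(t)\qquad\text{for all } i \text{ and all } t\ge0. \tag{9}$$

*Proof.* A feasible reference is bounded by $\sum_ig_i(E_i^0)$. By Lemma 2 and Carathéodory's theorem, the closed loop has a unique maximal solution in $(0,\infty)^N$, defined on some interval $[0,t_{\max})$. Uniqueness implies that it depends causally on the reference.

Let $P^*$ be the dispatch that generates $E^*$, and put $r_i^*=E_i^*/C_i\in[0,1]$. Initially $E_i>E_i^*$ for all $i$. Let $[0,t_1)\subseteq[0,t_{\max})$ be the maximal interval on which these inequalities hold. On this interval,
$$P_i^*\le g_i(E_i^*)\le g_i(E_i),$$
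so (8) applies.

For $s\ge0$, define

$$F_i(s)=\int_0^sf_i(v)\,dv=f_i(s)-w_i+(s-L_i)_+ .$$

By (3), $s_i(0)=0$ and $\dot s_i=e^{-\varepsilon}P_i/C_i\ge0$. On $[0,t_1)$, inequality (8) gives

$$\frac{d}{dt}\sum_iF_i(s_i)=e^{-\varepsilon}\sum_i\lambda_iP_i\le\sum_i\lambda_iP_i^*=\sum_if_i(s_i)\,(-\dot r_i^*).$$

Each $f_i(s_i(t))$ is nondecreasing in $t$, and $-\dot r_i^*\ge0$. Integration therefore yields

$$\sum_iF_i(s_i(t))\le\sum_if_i(s_i(t))\,\big(1-r_i^*(t)\big).$$

Substituting the formula for $F_i$ and using $\sum_iw_i=1$, we obtain

$$\sum_i\Big[f_i(s_i)\,r_i^*+(s_i-L_i)_+\Big]\le1. \tag{10}$$

All terms in (10) are nonnegative. If $s_i\ge L_i$, then $f_i(s_i)=1$, and (10) gives $s_i\le1+L_i-r_i^*$. If $s_i<L_i$, the same bound holds because $r_i^*\le1$. Hence

$$r_i=\rho_i-e^\varepsilon s_i\ge\delta_i+e^\varepsilon r_i^*\ge\delta_i+r_i^*,$$

which is (9) on $[0,t_1)$.

If $t_1<t_{\max}$, continuity and (9) give $E_i(t_1)>E_i^*(t_1)$ for all $i$, contradicting maximality. Thus $t_1=t_{\max}$. If $t_{\max}$ were finite, the solution would stay in the compact set $\prod_i[\delta_iC_i(t_{\max}),\rho_iE_i^0]$ and could be continued. So $t_{\max}=\infty$, and tracking follows from (8). $\square$

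**Corollary 1.** *For every $N$, $\rho_N^*\le1+\ln N$. As $N\to\infty$,*

$$\rho_N^*\ge\ln N-O\Big(\frac{\ln N}{\ln\ln N}\Big).$$

*The lower bound holds even among matrices with identical constant ratings and friction rates in any prescribed interval $[a_-,a_+]$ with $0\le a_-<a_+$.*

*Proof.* Given $\rho>1+\ln N$, apply Theorem 3 with $w_i=1/N$, $\rho_i=\rho$ and small $\varepsilon$. For the lower bound, apply Theorem 1 with $k=\lceil\sqrt{\ln N}\rceil$. Since $\ln k-1\le H_k-1\le\ln k$, its threshold is at least
$$\Big(1-\frac1{\ln k}\Big)\ln N-(4k+8)\ln k. \qquad\square$$

**Remark 5.** If the reserve need not be proportional to $E^0$, take $w_i=E_i^0/\sum_jE_j^0$. Theorem 3 then requires a total energy factor arbitrarily close to $1+\sum_iw_i\ln(1/w_i)$, which is one plus the entropy of the energy shares. By Theorem 2, the worst case of this total factor is also of order $\ln N$ when $N$ is a power of two.

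## 5. Numerical example

The matrices in Theorems 1 and 2 have extreme parameter ranges. The following direct calculation shows a smaller effect at ordinary values. We use flywheels 1 and 4 from Table 1 of Liu et al. (2020), assign them power ratings, and take the nominal common SOE to be $0.4$.

| Flywheel | $a_i$ (s$^{-1}$) | $E_{i\max}$ (kJ) | $E_i^0$ (kJ) | $\bar P_i$ (kW) |
|---|---|---|---|---|
| 1 | $2.500\times10^{-3}$ | 400 | 160 | 100 |
| 4 | $1.385\times10^{-3}$ | 936 | 374.4 | 10 |

Consider two references that both request 10 kW for the first 15 s.

- Reference A then requests 110 kW for 1.5 s. It is feasible: flywheel 4 supplies 10 kW throughout and flywheel 1 supplies the rest. Indeed, $165e^{16.5a_4}<374.4$ and $150e^{16.5a_1}<160$.
- Reference B requests nothing more until $t=1800$ s, and then 10 kW for 3 s. It is feasible: flywheel 1 supplies the first request and flywheel 4 the second. Indeed, $150e^{15a_1}<160$ and $30e^{1803a_4}<374.4$.

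Suppose a causal law serves both from $\rho E^0$, and takes $x$ kJ from flywheel 1 during the first 15 s. Reference A forces

$$160\rho\ge x+150e^{15a_1}\ge x+155.$$

Since $e^{-1800a_1}<0.0112$ and $e^{-1800a_4}<0.0828$, reference B forces

$$0.0112\,(160\rho-x)+0.0828\,(374.4\rho-150+x)\ge30.$$

Eliminating $x$ gives $\rho>1.2$. Thus no causal law starting at the common SOE $0.48$ can match foresight at $0.4$. By Theorem 3, the law (7) with equal weights and small $\varepsilon$ does so from $0.68$, because $1.7>1+\ln2$.

## 6. Conclusion

For a FESMS whose flywheels only discharge, the worst-case reserve factor that replaces foresight is $(1+o(1))\ln N$. A droop law achieves every factor above $1+\ln N$ under power and torque limits. Unequal friction forces the same leading term even with identical ratings, and two friction rates already force logarithmic growth.

Three questions remain open: the best constant for a fixed number of friction rates, the best constant under torque limits alone, and the factor needed when only the causal law may transfer energy between flywheels. Our upper bound applies in the last case, but our lower bounds do not.
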